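\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\R}{\mathbb{R}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\g}{\mathcal{G}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\f}{\boldsymbol}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ps}{\mathbin{\square}}
\newcommand{\id}{\mathrm{Id}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\re}{Re}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}[section]
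\newtheorem{algorithm}{Algorithm}[section]
\numberwithin{equation}{section}

\title{Primal-dual splitting for parallel sums\\ without qualification conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.} This article studies the forward-backward primal-dual method of Bo\c t and Hendrich when the iteration has no fixed point, as happens when an infimal convolution is not exact or the dual problem has no solution. For strongly convex problems the outcome depends on the dimension. In Euclidean spaces, the absence of a duality gap is enough for the primal iterates to converge to the solution. In Hilbert spaces, they converge in mean square and are of size $o(\log n)$, and this bound is sharp even if both the primal and the dual problem have solutions. For semialgebraic data they converge also under a finite duality gap, to a limit which we identify and which can depend on the step sizes. The main tool is an estimate for orbits of nonexpansive operators in $\R^d$.

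\section{Introduction}

Primal-dual splitting methods solve a structured monotone inclusion by a fixed point iteration in a larger space, which contains dual and auxiliary variables besides the unknown of interest (see \cite{BC14,BH,CP11,CP12,Con,DPTT,Vu}). Their convergence theorems assume that a fixed point exists. For a minimization problem this is more than solvability. The dual problem must have a solution, too, and infimal convolutions, such as those used in imaging \cite{CL}, must be exact. For this reason two interiority conditions are imposed in \cite[Proposition 4.1]{BH}. Without a fixed point the full sequence of iterates tends to infinity in norm, and the question is whether its primal component still finds the solution.

Several partial answers are known. Dykstra's algorithm needs no qualification condition \cite{BD}, but there the objective is strongly convex in all primal variables. Malitsky \cite{Mal} treats solvable linearly constrained problems without Lagrange multipliers. Results on inconsistent problems, such as \cite{BM}, assume that a shifted problem has a primal-dual solution. The work closest to ours is that of Ryu, Liu and Yin \cite{RLY}. They show, in finite dimension and with no duality gap, that the averages and the lower limit of the objective values of the Douglas--Rachford method give the optimal value. None of these results yields convergence of the iterates when the auxiliary variable of an infimal convolution escapes to infinity, possibly together with the dual variables.

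We consider this question for the following problem from \cite{BH}.

\begin{problem}\label{prob}
Let $\h,\g,\X,\Y$ be real Hilbert spaces, $b\in\h$ and $r\in\g$. Let $A$, $B$, $D$ be maximally monotone operators on $\h$, $\X$, $\Y$, respectively, let $C:\h\to\h$ be $\mu^{-1}$-cocoercive for some $\mu>0$, and let $L:\h\to\g$, $K:\g\to\X$, $M:\g\to\Y$ be linear and bounded. Find $x\in\h$ with
\begin{equation}\label{incl}
b\in Ax+L^*\big((K^*BK)\ps(M^*DM)\big)(Lx-r)+Cx .
\end{equation}
\end{problem}

We analyze the forward-backward method of \cite{BH}, with a constant relaxation parameter, without assuming that \eqref{incl} has a solution. For a strongly convex minimization problem with solution $\bar x$, the results for the primal iterates $x_n$ read as follows.
\begin{enumerate}
\item In finite dimension, $x_n\to\bar x$ whenever there is no duality gap (Theorems \ref{main} and \ref{conv}).
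\item In Hilbert spaces, the same hypothesis gives $\frac1n\sum_{k<n}\|x_k-\bar x\|^2\to0$ and $\|x_n\|=o(\log n)$. The iterates can be unbounded, and no smaller order of growth holds (Theorem \ref{counter}).
\item For semialgebraic data and any finite duality gap, $x_n$ converges at a power rate to the limit of a Tikhonov path (Theorem \ref{tame}). If the gap is positive, this limit can differ from $\bar x$ (Proposition \ref{gapex}).
\end{enumerate}
The behavior in (ii) is that of the Fourier series of a continuous function, and the divergence has the same cause: small contributions from many scales add up. The reason for (i) is that an orbit of a nonexpansive operator in $\R^d$ can have displacements of critical size on only $O(d)$ well-separated time scales at once (Lemma \ref{scales}).

Section \ref{sec2} collects notation and preliminaries. Section \ref{sec3} contains the convergence results for monotone inclusions, which are applied to convex minimization in Section \ref{sec4}. Section \ref{sec5} gives the two counterexamples.

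\section{Notation and preliminaries}\label{sec2}

We follow the terminology of \cite{BauCom}. The resolvent of an operator $S$ is $J_S=(\id+S)^{-1}$, and the parallel sum of $S_1$ and $S_2$ is $S_1\ps S_2=(S_1^{-1}+S_2^{-1})^{-1}$. For functions, $\ps$ denotes infimal convolution. The class of proper, convex and lower semicontinuous functions on $\h$ is $\Gamma(\h)$.

An operator $T$ on a Hilbert space is \emph{averaged} if, for some $\alpha>0$,
\[
\|Tu-Tu'\|^2+\alpha\|(\id-T)u-(\id-T)u'\|^2\le\|u-u'\|^2\quad\text{for all }u,u'.
\]
If $T$ is averaged and $T^nu/n\to0$, then $T^{n+1}u-T^nu\to0$ (see \cite{BBR}).

An operator between Euclidean spaces is \emph{semialgebraic} if its graph is a finite union of sets given by finitely many polynomial equations and inequalities. We use three standard facts (see \cite{BCR}). Sums, inverses and compositions of semialgebraic operators are semialgebraic, also in the presence of parameters. The graph of a real-valued semialgebraic function lies in the zero set of a nonzero polynomial. A semialgebraic function of one variable $t$ has, for large $t$, a convergent expansion in decreasing rational powers of $t$ with a common denominator. In particular, if it is bounded, it tends to a limit at a power rate.

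For a maximally monotone operator $S$ and $\eps\ge0$, the \emph{enlargement} of \cite{BIS} is
\[
S^{[\eps]}\bar x=\{\bar a:\ \ip{a-\bar a}{x-\bar x}\ge-\eps\ \text{ for all }(x,a)\in\gra S\}.
\]
If $f\in\Gamma(\h)$ and $f(\bar x)+f^*(\bar a)-\ip{\bar a}{\bar x}\le\eps$, then $\bar a\in(\partial f)^{[\eps]}\bar x$. Enlargements retain strong monotonicity in the following sense. The proof uses the identity behind the transportation formula of \cite{BSS}.

\begin{lemma}\label{enl}
Let $S$ be maximally monotone and $\kappa$-strongly monotone, where $\kappa\ge0$. If $\bar a\in S^{[\eps]}\bar x$, $a\in Sx$ and $t\in(0,1)$, then
\[
\ip{a-\bar a}{x-\bar x}\ge t\kappa\|x-\bar x\|^2-\frac{\eps}{1-t}.
\]
\end{lemma}

\begin{proof}
Put $(x_t,a_t)=(1-t)(x,a)+t(\bar x,\bar a)$. For $k>0$, Minty's theorem gives $(x',a')\in\gra S$ with $a'+kx'=a_t+kx_t$. Then
\begin{align*}
t(1-t)\ip{a-\bar a}{x-\bar x}&=(1-t)\ip{a-a'}{x-x'}+t\ip{\bar a-a'}{\bar x-x'}-\ip{a_t-a'}{x_t-x'}\\
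&\ge(1-t)\kappa\|x-x'\|^2-t\eps+k\|x_t-x'\|^2 .
\end{align*}
As $k\to\infty$ this forces $x'\to x_t$, and $\|x-x_t\|=t\|x-\bar x\|$.
\end{proof}

\section{The primal-dual scheme in the absence of solutions}\label{sec3}

We call $(\bar x,\bar p,\bar q,\bar y)\in\h\oplus\X\oplus\Y\oplus\g$ an \emph{$\eps$-solution} of Problem \ref{prob} if, for some $\bar c\in C^{[\eps]}\bar x$,
\begin{equation}\label{epssol}
\begin{gathered}
b-\bar c-L^*K^*\bar p\in A^{[\eps]}\bar x,\qquad K^*\bar p=M^*\bar q,\\
\bar p\in B^{[\eps]}\big(K(L\bar x-r-\bar y)\big),\qquad \bar q\in D^{[\eps]}(M\bar y).
\end{gathered}
\end{equation}
For $\eps=0$ these are the primal-dual solutions whose existence is assumed in \cite{BH}. A convex problem with finite primal and dual values has $\eps$-solutions for every $\eps$ larger than its duality gap (see Section \ref{sec4}).

We write $u=(x,p,q,z,y,v)$ for the elements of $\K=\h\oplus\X\oplus\Y\oplus\g\oplus\g\oplus\g$. The following is \cite[Algorithm 3.1]{BH} with constant relaxation.

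\begin{algorithm}\label{alg}
Choose $u_0\in\K$, $\lambda\in(0,1]$ and positive step sizes $\tau,\theta_1,\theta_2,\gamma_1,\gamma_2,\sigma$ with
\[
\rho:=\frac{1-\max\{\sqrt{\tau\sigma}\|L\|,\sqrt{\theta_1\gamma_1}\|K\|,\sqrt{\theta_2\gamma_2}\|M\|\}}{\max\{\tau,\theta_1,\theta_2,\gamma_1,\gamma_2,\sigma\}}>\frac\mu2,
\]
and set
\[
(\forall n\ge0)\quad\left\lfloor\begin{array}{l}
\wt x_n=J_{\tau A}\big(x_n-\tau(Cx_n+L^*v_n-b)\big)\\
\wt p_n=J_{\theta_1B^{-1}}(p_n+\theta_1Kz_n)\\
\wt q_n=J_{\theta_2D^{-1}}(q_n+\theta_2My_n)\\
\wt z_n=z_n+\gamma_1\big(K^*(p_n-2\wt p_n)+\wt v_n\big)\\
\wt y_n=y_n+\gamma_2\big(M^*(q_n-2\wt q_n)+\wt v_n\big)\\
\wt v_n=v_n+\sigma\big(L(2\wt x_n-x_n)-r-\wt z_n-\wt y_n\big)\\
u_{n+1}=u_n+\lambda(\wt u_n-u_n).
\end{array}\right.
\]
\end{algorithm}

The equations for $\wt z_n,\wt y_n,\wt v_n$ form a linear system with scalar coefficients, which is solved explicitly in \cite{BH}. Define
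\begin{align*}
\f Nu&=\big(Ax-b+L^*v,\ B^{-1}p-Kz,\ D^{-1}q-My,\ K^*p-v,\ M^*q-v,\ r+z+y-Lx\big),\\
\f Qu&=(Cx,0,0,0,0,0),\\
\f Vu&=\Big(\frac x\tau-L^*v,\ \frac p{\theta_1}+Kz,\ \frac q{\theta_2}+My,\ \frac z{\gamma_1}+K^*p,\ \frac y{\gamma_2}+M^*q,\ \frac v\sigma-Lx\Big).
\end{align*}
Apart from constants and the terms containing $A$, $B^{-1}$ and $D^{-1}$, the operator $\f N$ is linear and skew. By the proof of \cite[Theorem 3.1]{BH}, $\f N$ is maximally monotone, $\f V$ is self-adjoint with $\|u\|_{\f V}^2:=\ip u{\f Vu}\ge\rho\|u\|^2$, and the algorithm reads $u_{n+1}=Tu_n$, where
\begin{equation}\label{fb}
Tu=u+\lambda(\wt u-u),\qquad \f V(u-\wt u)-\f Qu\in\f N\wt u .
\end{equation}

\subsection{Orbits of nonexpansive operators}

The next lemma is where finite dimension enters the main theorem. It will be applied to an orbit read backwards in time. Counting directions is also the source of the length bounds for self-contracted curves in \cite{DDDL}, although our hypothesis is different.

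\begin{lemma}\label{scales}
Let $w_0=0,w_1,\ldots,w_N\in\R^d$ satisfy
\begin{equation}\label{two}
\|w_{i-k}\|\le\|w_i-w_k\|\le\sqrt{i-k}\qquad(0\le k\le i\le N).
\end{equation}
Then $\sum_{1\le 2^j\le N}2^{-j/2}\|w_{2^j}\|\le100\,d$.
\end{lemma}

\begin{proof}
Fix $a\in(0,1]$ and call an index $j$ \emph{large} if $\|w_{2^j}\|\ge a2^{j/2}$. For such $j$ let $m=2^j$ and $\ell=\lceil a^2m/4\rceil$, and let $\bar w_j$ be the mean of the vectors $w_i$ over $I=\{m-\ell+1,\ldots,m\}$. Since $\|\bar w_j-w_m\|\le\sqrt{\ell-1}\le a\sqrt m/2$, we have
\[
\|\bar w_j\|\ge\tfrac a2\,2^{j/2}.
\]
For $0\le k\le m/2$ and $i\in I$ we have $k\le i$, and \eqref{two} gives
\[
2\ip{w_i}{w_k}=\|w_i\|^2+\|w_k\|^2-\|w_i-w_k\|^2\le k+\|w_i\|^2-\|w_{i-k}\|^2 .
\]
On summing over $i\in I$, all but at most $k$ of the terms $\|w_i\|^2\le m$ cancel. Hence $2\ip{\bar w_j}{w_k}\le k+km/\ell\le5k/a^2$. For large indices $j'<j$ it follows that
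\begin{equation}\label{angle}
\frac{\ip{\bar w_j}{\bar w_{j'}}}{\|\bar w_j\|\,\|\bar w_{j'}\|}\le10\,a^{-4}\,2^{-(j-j')/2}.
\end{equation}

Let $\Lambda=\lceil2\log_2(30a^{-4})\rceil$. Consider the large indices in one residue class modulo $\Lambda$, in increasing order, and let $e_1,\ldots,e_\nu$ be the corresponding unit vectors $\bar w_j/\|\bar w_j\|$. By \eqref{angle}, $\ip{e_i}{e_k}\le3^{-|i-k|}$, so
\[
\Big\|\sum_it_ie_i\Big\|^2\le2\sum_it_i^2\qquad\text{whenever all }t_i\ge0 .
\]
For a unit vector $e$ take $t_i=\max\{\ip e{e_i},0\}$. Then $\sum_it_i^2=\ip e{\sum_it_ie_i}\le(2\sum_it_i^2)^{1/2}$, that is, $\sum_it_i^2\le2$. Together with the same bound for $-e$ this gives $\sum_i\ip e{e_i}^2\le4$. Summing over $e$ in an orthonormal basis yields $\nu\le4d$.

Thus there are at most $4d\Lambda\le4d(11+8\log_2(1/a))$ large indices. Each term of the sum to be estimated lies in $[0,1]$, so this sum is at most
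\[
\int_0^14d\big(11+8\log_2(1/a)\big)\,da\le100\,d.\qedhere
\]
\end{proof}

\begin{proposition}\label{abstract}
Let $\K$ and $\mathcal E$ be Hilbert spaces, let $T:\K\to\K$ be averaged and let $G:\K\to\mathcal E$. Suppose that there are $\bar u\in\K$, $\bar G\in\mathcal E$ and $\eps\ge0$ such that, for all $u,u'\in\K$,
\begin{align}
\|Tu-Tu'\|^2+\|Gu-Gu'\|^2&\le\|u-u'\|^2,\label{D1}\\
\|Tu-\bar u\|^2+\|Gu-\bar G\|^2&\le\|u-\bar u\|^2+\eps.\label{D2}
\end{align}
Then every orbit $u_n=T^nu_0$ satisfies
\begin{enumerate}
\item $\|u_n-\bar u\|^2+\sum_{k<n}\|Gu_k-\bar G\|^2\le\|u_0-\bar u\|^2+n\eps$;
\item $\limsup_n\|Gu_n-\bar G\|/\log n\le\sqrt\eps$;
\item $\limsup_n\|Gu_n-\bar G\|\le125\,d\sqrt\eps$, if $\K$ has finite dimension $d\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Summing \eqref{D2} gives (i).

Fix $\delta>\sqrt\eps$. By (i) there is $k_0$ such that $\|u_{m+k}-u_m\|\le\|u_k-u_0\|\le\delta\sqrt k$ for all $k\ge k_0$ and $m\ge0$. Moreover $u_n/n\to0$, hence $u_{n+1}-u_n\to0$. So there is $n_0$ with
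\begin{equation}\label{holder}
\|u_{m+k}-u_m\|\le\delta\sqrt k\qquad(m\ge n_0,\ k\ge0).
\end{equation}
Let $n\ge2n_0$ be large and choose $J$ with $n/4<2^J\le n/2$. For $0\le j\le J$ let $G_j$ be the mean of $Gu_i$ over $n-2^j\le i<n$. Then $G_0=Gu_{n-1}$, and (i) gives $\|G_J-\bar G\|\le2\delta$. For $j<J$ and $k=2^j$,
\[
G_j-G_{j+1}=\frac1{2k}\sum_{i=n-2k}^{n-k-1}(Gu_{i+k}-Gu_i),\qquad
\sum_{i\ge n-2k}\|Gu_{i+k}-Gu_i\|^2\le\|u_{n-k}-u_{n-2k}\|^2,
\]
where the inequality follows by summing \eqref{D1}. The Cauchy--Schwarz inequality now yields
\begin{equation}\label{chain}
\|Gu_{n-1}-\bar G\|\le2\delta+\frac12\sum_{j<J}2^{-j/2}\|u_{n-2^j}-u_{n-2^{j+1}}\|.
\end{equation}

(ii) By \eqref{holder}, each term of the sum in \eqref{chain} is at most $\delta$, and $J/2\le\log n$. Let $\delta\downarrow\sqrt\eps$.

(iii) Put $w_i=(u_{n-i}-u_n)/\delta$ for $0\le i\le2^J$. The second inequality in \eqref{two} is \eqref{holder}. The first one holds because
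\[
\|u_{n-i+k}-u_n\|=\|T^ku_{n-i}-T^ku_{n-k}\|\le\|u_{n-i}-u_{n-k}\|.
\]
By Lemma \ref{scales}, the right-hand side of \eqref{chain} is at most $2\delta+50(1+\sqrt2)d\delta\le125\,d\delta$. Let $\delta\downarrow\sqrt\eps$.
\end{proof}

\subsection{Convergence under approximate solvability}

Let $\K_{\f V}$ be the space $\K$ with the norm $\|\cdot\|_{\f V}$. Let $\kappa>0$ be a constant of strong monotonicity of $A$ if there is one, and let $\kappa=0$ otherwise.

\begin{lemma}\label{diss}
There are $\kappa_1,\kappa_2>0$ with the following properties. The operator $T$ in \eqref{fb} is averaged on $\K_{\f V}$ and satisfies \eqref{D1} with
\[
Gu=\kappa_1\big(Cx,\ \sqrt\kappa\,\wt x,\ u-\wt u\big)\in\h\oplus\h\oplus\K_{\f V}.
\]
For every $\eps$-solution, \eqref{D2} holds with $\kappa_2\eps$ in place of $\eps$ and with
\[
\bar u=(\bar x,\bar p,\bar q,L\bar x-r-\bar y,\bar y,K^*\bar p),\qquad\bar G=\kappa_1(\bar c,\sqrt\kappa\,\bar x,0).
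\]
\end{lemma}

\begin{proof}
Fix $t\in(0,1)$ with $2t^2\rho>\mu$. Let $a\in A\wt x$, $\xi\in B^{-1}\wt p$ and $\xi'\in D^{-1}\wt q$ be the elements selected in \eqref{fb}, and put $\bar a=b-\bar c-L^*K^*\bar p$ and $\bar z=L\bar x-r-\bar y$. The expression defining $(\f N+\f Q)\bar u$ vanishes when $A\bar x$, $C\bar x$, $B^{-1}\bar p$, $D^{-1}\bar q$ are replaced by $\bar a$, $\bar c$, $K\bar z$, $M\bar y$. We subtract it from \eqref{fb} and multiply by $\wt u-\bar u$. The skew terms cancel, and
\begin{align*}
\ip{\f V(u-\wt u)}{\wt u-\bar u}&=\ip{a-\bar a}{\wt x-\bar x}+\ip{Cx-\bar c}{\wt x-\bar x}+\ip{\xi-K\bar z}{\wt p-\bar p}+\ip{\xi'-M\bar y}{\wt q-\bar q}\\
&\ge t\kappa\|\wt x-\bar x\|^2+\frac t\mu\|Cx-\bar c\|^2-\ip{Cx-\bar c}{x-\wt x}-\frac{4\eps}{1-t}.
\end{align*}
Here Lemma \ref{enl} was applied to $A$, $B$, $D$ and to the $\mu^{-1}$-strongly monotone operator $C^{-1}$. Since $2\ip{Cx-\bar c}{x-\wt x}\le(t\rho)^{-1}\|Cx-\bar c\|^2+t\|u-\wt u\|_{\f V}^2$, we obtain
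\begin{align*}
\|u-\bar u\|_{\f V}^2-\|\wt u-\bar u\|_{\f V}^2\ge{}&\Big(\frac{2t}\mu-\frac1{t\rho}\Big)\|Cx-\bar c\|^2+2t\kappa\|\wt x-\bar x\|^2\\
&+(1-t)\|u-\wt u\|_{\f V}^2-\frac{8\eps}{1-t}.
\end{align*}
By convexity of the squared norm, \eqref{D2} follows with
\[
\kappa_1^2=\lambda\min\Big\{\frac{2t}\mu-\frac1{t\rho},\ 2t,\ 1-t\Big\},\qquad\kappa_2=\frac8{1-t}.
\]
The same computation for the difference of \eqref{fb} at two points $u,u'$ has no error term and gives \eqref{D1}. The last component of $G$ is a positive multiple of $\id-T$, so $T$ is averaged.
\end{proof}

\begin{theorem}\label{main}
Suppose that Problem \ref{prob} has an $\eps$-solution, with first component $\bar x_\eps$, for every $\eps>0$. Then $\bar c=\lim_{\eps\downarrow0}C\bar x_\eps$ exists. If $A$ or $C$ is strongly monotone, then $\bar x=\lim_{\eps\downarrow0}\bar x_\eps$ exists, too. For the sequence generated by Algorithm \ref{alg}, the following statements hold with $e_n=\|Cx_n-\bar c\|$ and, in the strongly monotone case, also with $e_n=\|x_n-\bar x\|$.
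\begin{enumerate}
\item If $\h,\g,\X,\Y$ are finite dimensional, then $e_n\to0$.
\item In arbitrary Hilbert spaces, $\frac1n\sum_{k<n}e_k^2\to0$ and $e_n=o(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\bar G_\eps=\kappa_1(\bar c_\eps,\sqrt\kappa\,\bar x_\eps,0)$ be given by Lemma \ref{diss}. Proposition \ref{abstract}(i) and Minkowski's inequality yield
\[
\|\bar G_\eps-\bar G_{\eps'}\|\le\sqrt{\kappa_2\eps}+\sqrt{\kappa_2\eps'}.
\]
Hence $\bar G_\eps$ converges to some $\bar G$. Letting $\eps\downarrow0$ in Proposition \ref{abstract}, we obtain (i) and (ii) for the sequence $\|Gu_n-\bar G\|$.

Lemma \ref{enl} for $C^{-1}$ and $t=1/2$ gives $\|C\bar x_\eps-\bar c_\eps\|^2\le4\mu\eps$. Thus $\bar c$ exists and $\kappa_1\bar c$ is the first component of $\bar G$. This proves the claims about $Cx_n$. If $C$ is strongly monotone, then $C^{-1}$ is Lipschitzian on $\h$, and the claims about $x_n$ follow. If $\kappa>0$, they follow from the other two components of $G$, since $\|x_n-\bar x\|\le\|\wt x_n-\bar x\|+\rho^{-1/2}\|u_n-\wt u_n\|_{\f V}$.
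\end{proof}

\begin{remark}
\begin{enumerate}
\item Only the form \eqref{fb} of the iteration was used. The proof therefore applies to any finite number of parallel sums, and to the methods of \cite{CP11,Con,Vu} whenever they take this form with $\rho>\mu/2$.
\item Theorem \ref{main} tolerates summable errors. Indeed, an inexact orbit stays within $o(1)$, as $N\to\infty$, of the exact orbit issued from its $N$-th point.
\item The proof needs one fixed nonexpansive operator. It does not cover variable relaxation parameters or the forward-backward-forward method of \cite{BH}.
\end{enumerate}
\end{remark}

\subsection{Semialgebraic operators}

For semialgebraic data one $\eps$-solution suffices for convergence. The proof rests on an asymptotic expansion of the orbit. Bewley and Kohlberg \cite{BK} found such an expansion, with logarithmic remainder, for the value iteration of finite stochastic games. We prove the version needed here by a multiplicity argument of Newton--Puiseux type. Call $P(t)$ a \emph{power sum} if it is a finite sum of terms $ct^\beta$ with $c\in\R^d$ and rational $\beta\in(0,1]$.

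\begin{proposition}\label{puiseux}
Let $T:\R^d\to\R^d$ be nonexpansive and semialgebraic. There are a power sum $P$ and a semialgebraic curve $\pi$ such that, as $t\to\infty$,
\[
\pi(t)=P(t)+O(1),\quad T\pi(t)-\pi(t)=P'(t)+O(1/t),\quad T\pi(t)-\pi(t+1)=O(1/t).
\]
\end{proposition}

\begin{proof}
The resolvent $J_t=(\id+t(\id-T))^{-1}$ is nonexpansive, and $J_tw$ is semialgebraic in $(t,w)$. It suffices to find a power sum $P$ for which
\[
\Delta_P(t)=J_t\big(P(t)-tP'(t)\big)-P(t)
\]
is bounded. Indeed, $\pi=P+\Delta_P$ then satisfies $\pi+t(\pi-T\pi)=P-tP'$, which gives the first two estimates. The third follows from $P''=O(1/t)$ and $\Delta_P'=O(1/t)$.

Start with $P_0=0$, for which $\|\Delta_{P_0}(t)\|\le t\|T0\|$. If $\Delta_{P_k}$ is unbounded, it has exact order $t^{\beta_k}$ for some rational $\beta_k\in(0,1]$. The limit
\[
F_k(w)=\lim_{t\to\infty}t^{-\beta_k}\big(J_t(P_k-tP_k'+t^{\beta_k}w)-P_k\big)
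\]
exists for every $w$, because the expression is bounded and semialgebraic in $t$. The map $F_k$ is nonexpansive and $F_k(0)\ne0$. By the contraction principle there is $c_k$ with $c_k=F_k((1-\beta_k)c_k)$. For $P_{k+1}=P_k+c_kt^{\beta_k}$ we get $\Delta_{P_{k+1}}=o(t^{\beta_k})$. So the exponents $\beta_k$ decrease strictly, and it remains to show that the process stops. Suppose that it does not.

Fix a coordinate $i$ and a nonzero polynomial $\Pi$ with $\Pi(t,w,(J_tw)_i)=0$ for all $t>0$ and all $w$. For $X\in\R^{d+1}$ put
\[
\Psi_k(t,X)=\Pi\big(t,\ (P_k-tP_k',(P_k)_i)+t^{\beta_k}X\big),\qquad a_k=\big((1-\beta_k)c_k,(c_k)_i\big).
\]
This is a nonzero finite sum of rational powers of $t$, with polynomials in $X$ as coefficients. Let $t^{\nu_k}\Pi_k(X)$ be its leading term. Passing to the limit gives $\Pi_k(w,F_k(w)_i)=0$ for all $w$.

Let $m_k$ be the order of vanishing of $\Pi_k$ at $a_k$, and let $\eta=\beta_k-\beta_{k+1}>0$. In
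\[
\Psi_{k+1}(t,X)=\Psi_k(t,a_k+t^{-\eta}X),
\]
the part of degree $m_k$ in $X$ has exact order $t^{\nu_k-\eta m_k}$, and the parts of higher degree have smaller order. Hence $\deg\Pi_{k+1}\le m_k\le\deg\Pi_k$. For all large $k$ we therefore have $m_k=\deg\Pi_k$, which means that $\Pi_k(X)=H_k(X-a_k)$ with $H_k$ homogeneous of degree $m_k$. Take $k$ so large that this holds for every coordinate $i$.

We claim that $\beta_k$ lies in the additive group $\Gamma_k$ generated by $1,\beta_0,\ldots,\beta_{k-1}$. Suppose not. The exponents of $t$ which accompany monomials of degree $j$ in $\Psi_k$ lie in $j\beta_k+\Gamma_k$, so $\Pi_k$ has no terms of degree $m_k-1$. Thus $\partial_{a_k}H_k=0$, and $\Pi_k$ is invariant under translations along $a_k$. Consequently the continuous function
\[
s\mapsto F_k\big(w+s(1-\beta_k)c_k\big)_i-s(c_k)_i
\]
takes its values among the roots of $\Pi_k(w,\cdot)$. It is constant for the dense set of $w$ with $\Pi_k(w,\cdot)\not\equiv0$, and by continuity for $w=0$. Comparing $s=0$ with $s=1$ for every $i$ gives $F_k(0)=0$, a contradiction.

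So the groups $\Gamma_k$ are eventually equal to one discrete subgroup of $\R$. It cannot contain infinitely many numbers $\beta_k\in(0,1]$.
\end{proof}

To describe the limit of the algorithm, let $u^\eta$, for $\eta>0$, be the unique zero of $\f N+\f Q+\eta\f V$, and let $x^\eta$ be its first component. This regularization is in the spirit of the variational sum of \cite{ABT}. If $A+C$ is $\kappa_0$-strongly monotone and $\f a\in(\f N+\f Q+\eta\f V)u$, then $\kappa_0\|x-x^\eta\|^2+\eta\rho\|u-u^\eta\|^2\le\|\f a\|\|u-u^\eta\|$, whence
\begin{equation}\label{stab}
\kappa_0\|x-x^\eta\|^2\le\frac{\|\f a\|^2}{4\eta\rho}.
\end{equation}

\begin{theorem}\label{tame}
In Problem \ref{prob}, let the spaces be finite dimensional and let $A,B,C,D$ be semialgebraic. Suppose that there is an $\eps$-solution for some $\eps>0$. Then the sequences generated by Algorithm \ref{alg} have the following properties.
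\begin{enumerate}
\item $\|u_{n+1}-u_n\|=O(n^{-1/2}\log n)$.
\item If there are $\eps$-solutions for all $\eps>0$, then $\|u_n\|\,\|u_{n+1}-u_n\|\to0$.
\item If $A$ or $C$ is strongly monotone, then $x^\circ=\lim_{\eta\downarrow0}x^\eta$ exists, and $\|x_n-x^\circ\|=O(n^{-\delta})$ for some $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The maps $T$ and $G$ of Lemma \ref{diss} are semialgebraic. Apply Proposition \ref{puiseux} in $\K_{\f V}$ and put $d_n=\|u_n-\pi(n)\|_{\f V}$. Then $d_{n+1}\le d_n+O(1/n)$, so
\begin{equation}\label{expan}
d_n=O(\log n),\qquad u_n=P(n)+O(\log n).
\end{equation}
By Proposition \ref{abstract}(i), $u_n=O(\sqrt n)$. Hence all exponents of $P$ are at most $1/2$, and $(\id-T)\pi(t)=O(t^{-1/2})$.

(i) Inequality \eqref{D1} gives
\begin{equation}\label{comp}
\|Gu_n-G\pi(n)\|^2\le d_n^2-\|Tu_n-T\pi(n)\|_{\f V}^2\le d_n^2-d_{n+1}^2+O\Big(\frac{\log n}n\Big).
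\end{equation}
Summing and using the last component of $G$, we find $\sum_{k\le n}\|u_{k+1}-u_k\|_{\f V}^2=O(\log^2n)$. The terms of this sum are nonincreasing, which proves (i).

(ii) Now $u_n=o(\sqrt n)$, so all exponents of $P$ are smaller than $1/2$. The claim follows from \eqref{expan} and (i).

(iii) By (i), the middle term of \eqref{comp} is at most
\[
2d_n\|(\id-T)u_n-(\id-T)\pi(n)\|_{\f V}=O(n^{-1/2}\log^2n).
\]
Let $\pi_x$ be the first component of $\pi$. As in the proof of Theorem \ref{main}, strong monotonicity gives $\|x_n-\pi_x(n)\|=O(n^{-1/4}\log n)$, and $(x_n)$ is bounded by Proposition \ref{abstract}(iii). Hence the semialgebraic curve $\pi_x$ is bounded, so it converges to some $x^\circ$ at a power rate. The same then holds for $x_n$, and the first component of $P$ vanishes.

It remains to identify $x^\circ$. Put $\eta=1/(2\lambda t)$ and $u=\pi(t)$. Since $P'=P/(2t)+o(t^{-1/2})$,
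\[
u-\wt u=-\lambda^{-1}P'(t)+O(1/t)=-\eta\wt u+o(\sqrt\eta).
\]
The first component of this vector is $O(1/t)$, and thus $\f Q\wt u-\f Qu=O(\eta)$. By \eqref{fb}, the set $(\f N+\f Q+\eta\f V)\wt u$ contains a vector of norm $o(\sqrt\eta)$. Now \eqref{stab} gives $x^\eta\to x^\circ$.
\end{proof}

\section{Application to convex minimization}\label{sec4}

\begin{problem}\label{cprob}
Let the spaces, the vectors $b,r$ and the operators $L,K,M$ be as in Problem \ref{prob}. Let $f,h\in\Gamma(\h)$, $g\in\Gamma(\X)$ and $l\in\Gamma(\Y)$, where $h$ is differentiable with $\mu$-Lipschitzian gradient. The primal and the dual problem are
\begin{align}
\val_P&=\inf_{x\in\h}\Big\{f(x)+\big((g\circ K)\ps(l\circ M)\big)(Lx-r)+h(x)-\ip xb\Big\},\label{P}\\
\val_D&=\sup_{K^*p=M^*q}\Big\{-(f^*\ps h^*)(b-L^*K^*p)-g^*(p)-l^*(q)-\ip p{Kr}\Big\}.\label{D}
\end{align}
\end{problem}

We apply Algorithm \ref{alg} with $A=\partial f$, $B=\partial g$, $C=\nabla h$ and $D=\partial l$.

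\begin{theorem}\label{conv}
Suppose that $\val_P=\val_D\in\R$ and that $\bar x$ solves \eqref{P}.
\begin{enumerate}
\item If the spaces are finite dimensional, then $\nabla h(x_n)\to\nabla h(\bar x)$. If, in addition, $h$ is strictly convex or $f$ is strongly convex, then $x_n\to\bar x$.
\item In arbitrary Hilbert spaces, if $f$ or $h$ is strongly convex, then $\frac1n\sum_{k<n}\|x_k-\bar x\|^2\to0$ and $\|x_n\|=o(\log n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eps>\val_P-\val_D$. We choose $y$ for the infimal convolution in \eqref{P} at $\bar x$, a pair $(p,q)$ with $K^*p=M^*q$, and a decomposition $a+c=b-L^*K^*p$ for the infimal convolution in \eqref{D}, so that the resulting primal and dual objective values differ by at most $\eps$. With $z=L\bar x-r-y$, this difference equals
\begin{multline*}
\big[f(\bar x)+f^*(a)-\ip a{\bar x}\big]+\big[h(\bar x)+h^*(c)-\ip c{\bar x}\big]\\
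+\big[g(Kz)+g^*(p)-\ip p{Kz}\big]+\big[l(My)+l^*(q)-\ip q{My}\big].
\end{multline*}
Each bracket is nonnegative, hence at most $\eps$. Thus $(\bar x,p,q,y)$ is an $\eps$-solution, and Theorem \ref{main} applies with $\bar x_\eps=\bar x$.

Only the case of strictly convex $h$ needs a further argument. For a unit vector $e$, the function $t\mapsto\ip{\nabla h(\bar x+te)-\nabla h(\bar x)}e$ is positive and increasing on $(0,\infty)$. By compactness of the unit sphere, $\|\nabla h(x)-\nabla h(\bar x)\|$ is bounded away from zero outside every neighborhood of $\bar x$. So $\nabla h(x_n)\to\nabla h(\bar x)$ implies $x_n\to\bar x$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The equality $\val_P=\val_D$ holds, for instance, whenever $g$ and $l$ are real-valued. Even then the infimal convolution need not be exact. Take $Lx=(x,0)\in\R^2$, $K=\id$, $g(z)=\|z\|-z_2$ and $l(My)=|y_1|$. The infimal convolution vanishes at $Lx$ for every $x$, but it is exact there only for $x=0$.
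\item Suppose that the spaces are finite dimensional, $f$ or $h$ is strongly convex, $\bar x$ solves \eqref{P}, and the gap is finite. The same proof and Proposition \ref{abstract}(iii) give
\[
\limsup_n\|x_n-\bar x\|\le\kappa_3\dim\K\,\sqrt{\val_P-\val_D},
\]
where $\kappa_3$ depends only on $\lambda$, $\mu$, $\rho$ and the constant of strong convexity.
\end{enumerate}
\end{remark}

For semialgebraic functions the objective values converge without averaging and without strict convexity; compare \cite{RLY}. We evaluate $g$ and $l$ at the points
\[
\xi_n=Kz_n+\frac{p_n-\wt p_n}{\theta_1},\qquad\xi_n'=My_n+\frac{q_n-\wt q_n}{\theta_2},
\]
which are produced by the proximal steps and satisfy $\wt p_n\in\partial g(\xi_n)$ and $\wt q_n\in\partial l(\xi_n')$.

\begin{theorem}
In Problem \ref{cprob}, let the spaces be finite dimensional, let $f,g,h,l$ be semialgebraic, and suppose that $\val_P=\val_D\in\R$. Then
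\begin{enumerate}
\item $\|\xi_n-K(L\wt x_n-r-\wt y_n)\|+\|\xi_n'-M\wt y_n\|=O(n^{-1/2}\log n)$;
\item $\Phi_n:=f(\wt x_n)+h(\wt x_n)-\ip{\wt x_n}b+g(\xi_n)+l(\xi_n')\to\val_P$.
\end{enumerate}
\end{theorem}

\begin{proof}
The subdifferentials are semialgebraic. The preceding proof, applied to nearly optimal points of \eqref{P}, gives $\eps$-solutions for all $\eps>0$. Let
\[
\f a_n=\f V(u_n-\wt u_n)+\f Q\wt u_n-\f Qu_n\in(\f N+\f Q)\wt u_n .
\]
By Theorem \ref{tame}, $\f a_n=O(n^{-1/2}\log n)$ and $\ip{\f a_n}{\wt u_n}\to0$.

(i) The second, third and last components of $\f a_n$ are $\xi_n-K\wt z_n$, $\xi_n'-M\wt y_n$ and $r+\wt z_n+\wt y_n-L\wt x_n$.

(ii) Given $x$ and $y$, put $z=Lx-r-y$ and $u=(x,0,0,z,y,0)$. Adding the subgradient inequalities for $f+h$, $g$ and $l$ at $\wt x_n$, $\xi_n$ and $\xi_n'$ gives
\[
f(x)+h(x)-\ip xb+g(Kz)+l(My)\ge\Phi_n+\ip{\f a_n}{u-\wt u_n}.
\]
Hence $\limsup_n\Phi_n\le\val_P$. If $(p,q)$ is feasible in \eqref{D} with objective value $\vartheta$, the Young--Fenchel inequality gives
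\[
\Phi_n\ge\vartheta+\ip p{\xi_n-K(L\wt x_n-r-\wt y_n)}+\ip q{\xi_n'-M\wt y_n}.
\]
By (i), $\liminf_n\Phi_n\ge\val_D$.
\end{proof}

\section{Counterexamples}\label{sec5}

In this section we show that Theorem \ref{conv}(i) fails without finite dimension and without the equality of the optimal values. In both examples $f=\frac12\|\cdot\|^2$, $h=0$ and $r=0$, so \eqref{P} is a denoising problem with datum $b$.

\subsection{Unbounded iterates in a Hilbert space}

The construction adapts Fej\'er's example of a divergent Fourier series (see \cite[Chapter VIII]{Zyg}).

\begin{theorem}\label{counter}
Let $(\eta_n)$ be positive numbers tending to zero. There is an instance of Problem \ref{cprob} with $\h=\ell^2$, $f=\frac12\|\cdot\|^2$, $h=0$ and $r=0$ such that
\begin{enumerate}
\item both \eqref{P} and \eqref{D} have solutions, and $\val_P=\val_D\in\R$;
\item Algorithm \ref{alg}, with $u_0=0$, $\lambda=1$ and all step sizes equal to $1/2$, satisfies $\|x_n\|\ge\eta_n\log n$ for infinitely many $n$.
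\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: a family of instances with $\h=\R$.} Let $\X=\Y=L^2(0,1)$ and $\g=\X\oplus\X$, and let $R$ be multiplication by the variable $t\in(0,1)$. For $e\in\X$ with $\|e\|^2\le2$ put $Ex=xe$ and
\begin{equation}\label{data}
Lx=(Ex,0),\quad Kz=z_1+Rz_2,\quad My=y_1-Ry_2,\quad g=l=\big(\tfrac14\|E^*\cdot\|^2\big)^* .
\end{equation}
Then $B^{-1}=D^{-1}=\frac12EE^*$. The norms of $L,K,M$ are at most $\sqrt2$, so the step sizes are admissible with $\mu=1$.

Let $b=1$, and let $s=1-\zeta$ with complex $|\zeta|<1$; note that $\re s>|s|^2/2$. The recursion \eqref{fb} shows that $(x,p,q,z,y,v)=s\sum_{k\ge1}u_k\zeta^{k-1}$ solves, in the complexified spaces,
\begin{equation}\label{system}
\begin{aligned}
(1+2s)x+(1-s)L^*v&=1, & z+y+2sv&=(1+s)Lx,\\
(2s+\tfrac12EE^*)p&=(1-s)Kz, & 2sz+(1+s)K^*p&=v,\\
(2s+\tfrac12EE^*)q&=(1-s)My,\qquad & 2sy+(1+s)M^*q&=v.
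\end{aligned}
\end{equation}
The operator of this system is the linear part of $\f N$ plus $s\f V$, and the real part of its quadratic form is at least $|x|^2+\re s\,\|u\|_{\f V}^2$. Hence the solution is unique, and its first component $H(s)$ satisfies
\begin{equation}\label{gen}
|H(s)|\le1,\qquad\sum_{k\ge1}x_k\zeta^{k-1}=\frac{H(s)}s .
\end{equation}

By symmetry and uniqueness, $q=p$, $y=(z_1,-z_2)$ and $v=(v_1,0)$. For small $|s|$ put
\[
\chi=\frac{1-s^2}{1+2s^2},\qquad\omega=s\sqrt{\frac{2(2+\chi)}{1-s^2}}=\sqrt6\,s+O(|s|^3).
\]
The segment from $\sqrt6\,s$ to $\omega$ then has real part at least $|s|^2$. The equations on the right of \eqref{system} give
\[
z_1=\frac{(1+s)(Ex-2sp)}{2(1+2s^2)},\qquad z_2=-\frac{1+s}{2s}Rp,\qquad v_1=\frac{(1+s)(sEx+p)}{1+2s^2}.
\]
The equation for $p$ becomes $\frac{1-s^2}{2s}(\omega^2+R^2)p=\frac12E(\chi x-E^*p)$. Solving it for $E^*p$ and inserting the result in the first equation, we get
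\begin{equation}\label{H}
\frac1{H(s)}=1+(2+\chi\|e\|^2)s+\frac{\chi^2Y}{2+Y},\qquad Y=\frac{2s}{1-s^2}\int_0^1\frac{e(t)^2}{\omega^2+t^2}\,dt .
\end{equation}

\emph{Step 2: making one iterate large.} Fix $n\ge2$. All constants in this step are independent of $n$. The entire function
\[
\psi(s)=\int_{\sqrt n}^n\frac{\exp(-s(n-t))-\exp(-s(n+t))}t\,dt
\]
is bounded for $\re s\ge0$. For real $a$ we have $|\psi(ia)|=2\big|\int_{\sqrt n}^nt^{-1}\sin(at)\,dt\big|\le4$. Hence $|\psi|\le4$ on the closed right half-plane. Define $W$ there by
\[
\frac1{1+W(\sqrt6\,s)}=\frac12+\frac{\psi(s)}{24}.
\]
The function $W$ is holomorphic, is real on the positive axis, and takes values in the disc with diameter $[1/2,2]$. The Poisson formula for its real part gives
\[
W(w)=\frac2\pi\int_0^\infty\frac{w\,\re W(it)}{w^2+t^2}\,dt\qquad(\re w>0).
\]
Choose $e\ge0$ with $e(t)^2=\frac{\sqrt6}\pi\re W(it)$, so that $\|e\|^2<2$. At $w=\omega$, the integral over $t>1$ is $O(|s|)$. Also $|W'(w)|\le2/\re w$ by Cauchy's estimate. Consequently, for small $|s|$,
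\[
Y=W(\omega)+O(|s|)=W(\sqrt6\,s)+O(|s|),
\]
and \eqref{H} yields
\[
H(s)=\frac12+\frac1{2(1+Y)}+O(|s|)=\frac34+\frac{\psi(s)}{48}+O(|s|).
\]
Since $H$ and $\psi$ are bounded, the holomorphic function $(H-\frac34-\frac\psi{48})/s$ is bounded by an absolute constant on the whole disc $|\zeta|<1$. So are its Taylor coefficients.

The coefficient of $\zeta^{n-1}$ in $\exp(-st)/s$ is $\exp(-t)\sum_{k<n}t^k/k!=\mathbb P(Z>t)$, where $Z$ has the Gamma distribution with mean and variance $n$. By Chebyshev's inequality, the coefficient of $\zeta^{n-1}$ in $\psi(s)/s$ is
\[
\int_{\sqrt n}^n\mathbb P(|Z-n|\le t)\,\frac{dt}t\ge\int_{\sqrt n}^n\Big(1-\frac n{t^2}\Big)\frac{dt}t\ge\frac{\log n-1}2 .
\]
Now \eqref{gen} gives, with an absolute constant $\kappa_4$,
\begin{equation}\label{large}
x_n>\frac{\log n}{96}-\kappa_4 .
\end{equation}
For fixed $n$, the iterate $x_n$ depends continuously on $e\in L^2(0,1)$. We may therefore replace $e$ by zero near $t=0$ and keep \eqref{large}. After this change, $e\in\ran R$.

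\emph{Step 3: a direct sum.} Choose $2\le n_1<n_2<\cdots$ with $\eta_{n_j}\le4^{-j}$. Take the Hilbert direct sum of the instances obtained in Step 2 for $n=n_j$, with $b=(2^{-j})_{j\ge1}\in\ell^2$. It is again of the form \eqref{data}, now with block diagonal $E$ and $R$. The algorithm acts blockwise, and its iterates are linear in $b$. Hence
\[
\|x_{n_j}\|\ge2^{-j}\Big(\frac{\log n_j}{96}-\kappa_4\Big)\ge\eta_{n_j}\log n_j
\]
for all large $j$, which is (ii).

To prove (i), note that $g=l\ge0$ and $g(Ex)\le\|x\|^2$. For finitely supported $x'\in\ell^2$ we can choose $y$ with $y_1=Ry_2=\frac12Ex'$. Then $My=0$ and $K(Lx-y)=E(x-x')$. Letting $x'\to x$, we see that $((g\circ K)\ps(l\circ M))(Lx)=0$ for every $x\in\ell^2$. Thus $\bar x=b$ solves \eqref{P} with value $-\frac12\|b\|^2$, and $(p,q)=(0,0)$ attains the same value in \eqref{D}.
\end{proof}

\subsection{A limit which depends on the step sizes}

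Let $\h=\R$, $\g=\R^2$, $b=1$, $Lx=(x,0)$, $Kz=(z_1,0,z_2)$ and $My=y_1$. Let $l$ be the indicator function of $\{0\}$, and let $g$ be that of the cone
\[
\{\xi\in\R^3:\ \xi_1^2\le2\xi_2\xi_3,\ \xi_2\ge0,\ \xi_3\ge0\}.
\]
The only feasible point of \eqref{P} is $\bar x=0$, and $\val_P=0$. Dual feasibility forces $p_1=p_3=0$, so $\val_D=-1/2$.

\begin{proposition}\label{gapex}
For this problem and every starting point, Algorithm \ref{alg} satisfies
\[
x_n\to\frac1{1+k},\qquad\text{where }k=\sqrt{\theta_1\Big(\frac1{\gamma_1}+\frac1{\gamma_2}\Big)} .
\]
In particular, every number in $(0,1)$ is the limit for some admissible step sizes.
\end{proposition}

\begin{proof}
The data are semialgebraic and the gap is finite, so Theorem \ref{tame}(iii) applies. Put $x=1/(1+k)$. For $\eta\in(0,1)$ define $\alpha,\beta>0$ by $2\alpha\beta=x^2$ and $\alpha=\eta k\beta/\theta_1$. Then $\alpha=O(\eta^{1/2})$ and $\beta=O(\eta^{-1/2})$. With $\beta'=\beta/(1-\eta)$, let
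\[
p=k(x,-\beta,-\alpha),\quad q=kx,\quad z=(x,\beta'),\quad y=(0,-\beta'),\quad v=(kx,-\eta\beta'/\gamma_2).
\]
We have $(x,\alpha,\beta)\in B^{-1}p$, $D^{-1}q=\{0\}$ and $k\alpha=\eta\beta(1/\gamma_1+1/\gamma_2)$. Substitution shows that the corresponding element of $(\f N+\f Q+\eta\f V)(x,p,q,z,y,v)$ is $O(\eta)$. By \eqref{stab}, $x^\eta\to x$.

Finally, $k$ depends only on the ratios of the step sizes, and all sufficiently small step sizes are admissible.
\end{proof}

An analogous dependence on the ratio of primal and dual perturbations is known for the optimal values of regularized semidefinite programs \cite{TLMO}.

\end{document}
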